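# STABILITY OF SCHUR METHODS FOR THE MATRIX $p$TH ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Higham test a computed matrix $p$th root by a relative residual that is scaled by the derivative of $X\mapsto X^p$. For the Schur and Schur–Newton methods they found it to be of the order of the unit roundoff $u$ in all their experiments. We determine when this behavior is guaranteed. We call a method stable if the relative residual is $O(u)$ when the derivative is maximized over an $O(u)$ neighborhood of the computed root; this modification has no effect to first order. We show that the Schur method is stable if and only if $p\le4$. For $p\ge5$ its relative residual is unbounded in binary arithmetic of any sufficiently high precision, in the absence of overflow. In the standard model of rounding errors, the Schur–Newton method is stable only for $p=2$ and $p=4$. We derive a Schur–Krylov algorithm that, given a backward stable Schur decomposition, is stable for every $p$, however ill conditioned or nonnormal the matrix. It requires $O(pn^3)$ flops in the working precision and $O(p^3n)$ flops with unit roundoff $2^{-p}u^3$. Finally, we show that the Schur method is not forward stable for any $p\ge2$. For square roots of real matrices its first order error is at most $u$ times the cube of the condition number, up to a factor depending on $n$, and the exponent 3 cannot be lowered.

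**Key words.** Matrix $p$th root, matrix square root, Schur method, Newton's method, relative residual, numerical stability, forward error, rational Krylov space

**AMS subject classifications.** 65F60, 65G50, 15A16

## 1. Introduction

The usual way to compute a matrix root is to reduce the matrix to triangular form and apply a recurrence. This approach is due to Björck and Hammarling [2] for square roots and to Smith [15] for $p$th roots. Cheaper variants for large $p$ include the Schur–Newton method of Guo and Higham [7] and the binary powering methods of [6], [13]. All these methods are regarded as stable. However, the rounding error analyses in [2], [13], [15] bound the residual $A-\widehat X^p$ by a multiple of $u\|\widehat X\|^p$. For a nonnormal matrix and general $p$, this can be far larger than the residual caused by rounding an exact root.

We take $p\ge2$ and $A\in\mathbb C^{n\times n}$ with no eigenvalues on the closed negative real axis $\mathbb R^-$, and write $A^{1/p}$ for the principal root. An unsubscripted norm is the Frobenius norm.

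We first recall Smith's method. If $X$ is upper triangular and $V_k=X^k=(v_{ij}^{(k)})$, then for $i<j$

$$
v_{ij}^{(k)}=x_{ij}\sum_{l=0}^{k-1}x_{ii}^{k-1-l}x_{jj}^l+\sum_{l=1}^{k-1}x_{ii}^{k-1-l}b_l,
\qquad b_k=\sum_{l=i+1}^{j-1}x_{il}v_{lj}^{(k)}. \tag{1.1}
$$

**Algorithm 1.1** (Schur method [15]). *This algorithm computes $X=A^{1/p}$.*

1. Compute a Schur decomposition $A=QTQ^*$.
2. for $j=1:n$
3. $\quad x_{jj}=t_{jj}^{1/p}$ and $v_{jj}^{(k)}=x_{jj}^k$, $k=1:p-1$
4. $\quad$ for $i=j-1:-1:1$
5. $\qquad$ Form $b_1,\dots,b_{p-1}$, summing in order of increasing $l$.
6. $\qquad$ Solve (1.1), with $k=p$ and $v_{ij}^{(p)}=t_{ij}$, for $x_{ij}=v_{ij}^{(1)}$.
7. $\qquad$ Evaluate $v_{ij}^{(k)}$ from (1.1), $k=2:p-1$.
8. $X\leftarrow QXQ^*$

Guo and Higham [7, Sec. 5] noted the weakness of bounds involving $\|\widehat X\|^p$ and introduced the relative residual

$$
\rho_A(\widehat X)=\frac{\|A-\widehat X^p\|}{\|\widehat X\|\,\|K(\widehat X)\|_2},
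\qquad K(X)=\sum_{k=0}^{p-1}(X^{p-1-k})^T\otimes X^k. \tag{1.2}
$$

Here $K(X)$ is the matrix of the derivative of $X\mapsto X^p$, so a correctly rounded root has $\rho_A\le u$ to first order. They observed $\rho_A\approx u$ in every test, both for Algorithm 1.1 and for their own method for $A^{1/p}$. We know of no earlier proof or disproof of this property for $p>2$.

To obtain statements with no neglected terms we define

$$
\mu_\epsilon(X)=\max\{\,\|K(X+\Delta)\|_2:\|\Delta\|\le\epsilon\|X\|\,\}
$$

and call $\widehat X$ an *$\epsilon$-root* of $A$ if

$$
\|A-\widehat X^p\|\le\epsilon\,\|\widehat X\|\,\mu_\epsilon(\widehat X). \tag{1.3}
$$

By the mean value inequality, (1.3) holds whenever an exact root lies within $\epsilon\|\widehat X\|$ of $\widehat X$. To first order in $\epsilon$ it is the condition $\rho_A(\widehat X)\le\epsilon$. A method is *stable* if there is a number $\theta(n,p)$, independent of $A$ and $u$, such that it returns a $\theta u$-root whenever $\theta u\le1$. Our positive results on residuals are stated for (1.3), and our negative results hold for both (1.2) and (1.3).

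In Section 2 we prove that the Schur method is stable for $p\le4$ and that it returns an $O(u^{1/3})$-root for every $p$. In Section 3 we show that it is unstable for each $p\ge5$, and we treat the Schur–Newton method. Section 4 develops an algorithm that is stable for all $p$. Its working precision cost has the same order as that of the Schur method, and for fixed $p$ only $O(n)$ operations need extra precision.

Section 5 concerns the forward error. Forward stability has recently been proved, under mild conditions, for a mixed precision Schur method for square roots of symmetric positive definite matrices [5]. For general matrices we show that Algorithm 1.1 is not forward stable even when $p=2$, and for real square roots we find the power of the condition number that governs its error. Conclusions are given in Section 6.

We use the standard model of floating point arithmetic [9, Chap. 2], ignoring overflow and underflow. We assume that scalar roots are computed with relative error $O(u)$, that the computed $T$ has no diagonal element on $\mathbb R^-$, and that Algorithm 1.1 does not divide by zero. For triangular $A$ we take $Q=I$. The letter $c$ denotes a sufficiently large absolute constant, whose value may change between occurrences.

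## 2. Residual bounds for the Schur method

We assume throughout that the Schur decomposition and the final transformation satisfy the usual backward error bounds. That is, if $Y$ is the computed root of the computed factor $T$, then for some unitary $Q$

$$
A+\Delta A=QTQ^*,\quad \widehat X=Q(Y+\Delta Y)Q^*,\quad
\|\Delta A\|\le\eta\|A\|,\quad\|\Delta Y\|\le\eta\|Y\|, \tag{2.1}
$$

where $\eta/u$ is bounded by a polynomial in $n$. We begin with some lower bounds for $K$. The spectral radius is denoted by $r(\cdot)$.

**Lemma 2.1.** *Let $K=K(X)$. Then*

$$
p\,r(X)^{p-1}\le\|K\|_2,\qquad p\|X^{p-1}\|\le\sqrt n\,\|K\|_2,\qquad p\|X^p\|\le\|X\|\,\|K\|_2. \tag{2.2}
$$

*Moreover, $\|X\|^2\le4n\|K\|_2$ if $p=3$, and $\|X\|\,\|X^2\|\le5n^{3/2}\|K\|_2$ if $p=4$.*

*Proof.* If $\lambda$ is an eigenvalue of $X$ then $p\lambda^{p-1}$ is an eigenvalue of $K$. The other two bounds in (2.2) follow on applying $K$ to $\operatorname{vec}(I)$ and $\operatorname{vec}(X)$.

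Write $X^k=\tau_kI+Y_k$ with $\operatorname{trace}(Y_k)=0$. If $\|Y_1\|<\|X\|/2$ then $\|X\|\le2\sqrt n\,r(X)$, and both remaining claims follow from (2.2). Suppose therefore that $\|Y_1\|\ge\|X\|/2$.

The matrix $\sum_kX^{p-1-k}\otimes X^k$ has the same elements as $K$, so its Frobenius norm is at most $n\|K\|_2$. Project each factor orthogonally onto the matrices of trace zero. For $p=3$ the result is $Y_1\otimes Y_1$, which proves the first claim. For $p=4$ it is $Y_1\otimes Y_2+Y_2\otimes Y_1$, with squared norm

$$
2\|Y_1\|^2\|Y_2\|^2+2|\operatorname{trace}(Y_1^*Y_2)|^2.
$$

Hence $\|X\|\,\|Y_2\|\le2n\|K\|_2$. From $\tau_2X=X^3-XY_2$ and (2.2) we obtain $|\tau_2|\,\|X\|\le3n\|K\|_2$. It remains to use $\|X^2\|\le\sqrt n\,|\tau_2|+\|Y_2\|$. □

The next lemma allows us to consider only triangular matrices.

**Lemma 2.2.** *If (2.1) holds and $Y$ is an $\epsilon$-root of $T$, where $\eta\le\epsilon\le1/4$, then $\widehat X$ is a $4\epsilon$-root of $A$.*

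*Proof.* Put $b=\|Y\|\mu_\epsilon(Y)$. Both $\|T-Y^p\|$ and $\|(Y+\Delta Y)^p-Y^p\|$ are at most $\epsilon b$. By (2.2), $\|T\|\le(1/2+\epsilon)b$, so $\|\Delta A\|\le\epsilon\|T\|/(1-\epsilon)\le\epsilon b$. Thus $\|A-\widehat X^p\|\le3\epsilon b$. Finally, $\|Y\|\le\frac43\|\widehat X\|$ and $\mu_\epsilon(Y)\le\mu_{4\epsilon}(\widehat X)$. □

We will also use a standard pseudospectral bound [16]. Pseudospectra were applied to rounding errors in matrix powers by Higham and Knight [11].

**Lemma 2.3.** *Let $\delta>0$ and let $R$ be the maximum of $r(Y+\Delta)$ over $\|\Delta\|\le\delta$. Then $\delta\le R\le\|Y\|+\delta$, and every polynomial $q$ satisfies*

$$
\|q(Y)\|_2\le\frac R\delta\max_{|z|=R}|q(z)|.
$$

*Also, $\|K(Y+\Delta)\|_2\ge pR^{p-1}$ for some $\Delta$ with $\|\Delta\|\le\delta$.*

*Proof.* If $|z|>R$ then $\|(zI-Y)^{-1}\|_2<1/\delta$, since otherwise a rank one perturbation of norm at most $\delta$ would make $z$ an eigenvalue. Cauchy's formula gives the bound for $q(Y)$, and $q=1$ gives $R\ge\delta$. The upper bound for $R$ is clear, and the last claim follows from (2.2). □

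Now let $X$ and $V_k$ denote the *computed* triangular matrices in Algorithm 1.1, with $V_1=X$ and $V_p=T$. Define $E_k=V_{k+1}-XV_k$, so that

$$
V_{k+1}-X^{k+1}=\sum_{l=1}^kX^{k-l}E_l,\qquad k=1:p-1. \tag{2.3}
$$

Let $B_k$ be the strictly upper triangular matrix of computed sums $b_k$, and put $r=r(X)$. Evaluating or solving (1.1) leaves a discrepancy in that equation of at most

$$
cp^2u\Big(r^{k-1}|x_{ij}|+\sum_{l<k}r^{k-1-l}|b_l|\Big).
$$

Subtract $x_{ii}$ times the $k$th equation from the $(k+1)$st, and include the errors in the inner product $b_k$ and in the diagonal elements. This gives

$$
\|E_k\|\le cp^2nu\Big(\|X\|\,\|V_k\|+r^k\|X\|+\sum_{l=1}^kr^{k-l}\|B_l\|\Big),
\qquad\|B_l\|\le2\|X\|\,\|V_l\|. \tag{2.4}
$$

**Theorem 2.4.** *Let $p\le4$. The triangular matrix computed by Algorithm 1.1 is an $\epsilon$-root of $T$ with $\epsilon=cn^{5/2}u$, provided that $\epsilon\le1$. Hence the Schur method is stable for $p\le4$.*

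*Proof.* By induction, (2.3) and (2.4) give $\|T-X^p\|\le cnu\|X\|^p$. For $p=2$ and $p=3$ the result now follows from Lemma 2.1.

Let $p=4$ and put $w=\|X^2\|+nu\|X\|^2$, so that $r^2\le w\le2\|X\|^2$. We have $\|E_1\|\le cnu\|X\|^2$ and $\|V_2\|\le cw$. Equation (1.1) with $k=2$ gives $\|B_1\|\le c(w+r\|X\|)$. Using these bounds in (2.4) we find, in turn,

$$
\|E_2\|\le cnu\|X\|w,\qquad\|V_3\|\le c\|X\|w,\qquad\|E_3\|\le cnu\|X\|^2w.
$$

Therefore

$$
\|T-X^4\|\le cnu\|X\|^2w. \tag{2.5}
$$

Cauchy's estimates for the coefficients of $(X+zI)^2$ show that $\|(X+zI)^2\|\ge w/2$ for some $z$ with $|z|=nu\|X\|$. Lemma 2.1, applied to $X+zI$, yields $\mu_\epsilon(X)\ge\|X\|w/(20n^{3/2})$. Together with (2.5) this proves (1.3). □

For larger $p$ we obtain a weaker bound, which is still independent of the matrix.

**Theorem 2.5.** *For every $p$, the triangular matrix computed by Algorithm 1.1 is an $\epsilon$-root of $T$ with $\epsilon=cpn^{1/2}u^{1/3}$, provided that $p\epsilon\le1$.*

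*Proof.* Apply Lemma 2.3 to $X$ with $\delta=\epsilon\|X\|$. Suppose that $\|V_l\|\le2\sqrt n\,R^{l+1}/\delta$ for $l\le k$, as is true for $k=1$. Then (2.4) gives $\|E_l\|\le\gamma\|X\|R^{l+1}/\delta$ for $l\le k$, where $\gamma=O(p^3n^{3/2}u)$. We choose the constant in $\epsilon$ so that $\gamma\le\epsilon^3/4$. By (2.3),

$$
\|V_{k+1}-X^{k+1}\|\le p\gamma\|X\|R^{k+2}/\delta^2.
$$

Since $p\gamma\le\epsilon$, the induction hypothesis extends to $k+1$. Taking $k=p-1$ and using $R\le2\|X\|$, we obtain

$$
\|T-X^p\|\le4\gamma\epsilon^{-2}\|X\|\,pR^{p-1}\le\epsilon\|X\|\mu_\epsilon(X).\qquad\square
$$

## 3. Instability for larger $p$

Equation (2.3) suggests a residual of size $u\|X\|\sum_k\|X^k\|\,\|X^{p-1-k}\|$. By Lemma 2.1, this sum is comparable with $\|K(X)\|_2$ when $p\le4$. From $p=5$ onwards the terms of $K(X)$ can cancel. The rounding errors need not cancel with them, because each power of $X$ is rounded differently. In this section $C$ and the constants in $O(\cdot)$ depend only on $p$.

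### 3.1. The Schur method

The following result concerns actual binary arithmetic, with $t$ digits, rounding to nearest, and $u=2^{-t}$.

**Theorem 3.1.** *Let $p\ge5$, $n=3p+2$, and let $u$ be sufficiently small. There are real unit upper triangular floating point matrices $T_s$, $s=1,2,4,\dots$, of order $n$ for which Algorithm 1.1 returns matrices $X_s$ with*

$$
\rho_{T_s}(X_s)\ge us/C.
$$

*For a suitable $s$, $X_s$ is not an $\epsilon$-root of $T_s$ for $\epsilon=u^{5/6}/C$. Hence the Schur method is not stable.*

*Proof.* We first construct $X$ and then choose $T$ so that the algorithm returns it. Define $f(0),\dots,f(p-1)$ to be zero except that

$$
\begin{aligned}
(f(1),f(2),f(3))&=(1,6,-18)&&\text{if }p=5,\\
(f(1),f(2),f(p-3),f(p-2))&=(1,3,-3,9)&&\text{if }p\ge6.
\end{aligned}
$$

In both cases

$$
\sum_{k=0}^{p-1}f(k)f(p-1-k)=0. \tag{3.1}
$$

By Newton's interpolation formula, $f(k)=\sum_{l=1}^{p-1}a_l\binom kl$ with integers $a_l$, where $a_1=1$. Let $J$ be the nilpotent upper Jordan block of order $p-2$, let $e$ be the last unit vector, and define the integer vector $g$ by $g^TJ^{l-2}e=a_l$, $l=2:p-1$. Put

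$$
\alpha=2^{-\lceil t/2\rceil},\qquad\beta=\frac{3u}{4\alpha},\qquad
y=\begin{bmatrix}1+\alpha\\-1\\-\alpha\end{bmatrix},\qquad
z=\begin{bmatrix}1+\beta\\-1\\-\beta\end{bmatrix},\qquad
\mathbf 1=\begin{bmatrix}1\\1\\1\end{bmatrix}.
$$

With block sizes $1,\ p-2,\ 3,\ p-2,\ 3,\ p-2,\ 1$, let

$$
X=I+N,\qquad
N=\begin{bmatrix}
0&g^T&\mathbf 1^T&&&&\\
&J&e\mathbf 1^T&&&&\\
&&0&yg^T&y\mathbf 1^T&&\\
&&&J&e\mathbf 1^T&&\\
&&&&0&zg^T&z\\
&&&&&J&e\\
&&&&&&0
\end{bmatrix}. \tag{3.2}
$$

Since $\mathbf 1^Ty=\mathbf 1^Tz=0$, every power of $X$ vanishes outside the three principal submatrices formed by blocks 1–3, 3–5, and 5–7. We call these submatrices windows. For $0\le k\le p-1$, the $(1,3)$, $(3,5)$, and $(5,7)$ blocks of $X^k$ are $f(k)\mathbf 1^T$, $f(k)y\mathbf 1^T$, and $f(k)z$.

We define the elements of $T$ in the order in which the algorithm uses them. Inside a window, let $t_{ij}=(X^p)_{ij}$. All terms that arise in (1.1) for such a position are bounded integer multiples of a single one of $1$, $1+\alpha$, $\alpha$, $1+\beta$, $\beta$. The arithmetic is therefore exact for small $u$. Outside the windows, let $t_{ij}$ be the *computed* value of $b_1+\dots+b_{p-1}$. This is a floating point number, and line 6 produces $x_{ij}=0$. Thus the algorithm applied to $T$ returns exactly $X$.

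We now follow the last column. Block 5 of $V_ke_n$ is $f(k)z$. In the rows of block 4 and the last two rows of block 3, the sums $b_k$ are formed exactly and equal zero. In the first row of block 3, which is row $p$, the sum is

$$
f(k)(1+\alpha)(1+\beta)-f(k)(1+\alpha)-f(k)(1+\alpha)\beta.
$$

Its first term is the floating point number $f(k)(1+\alpha+\beta)$ plus $\frac34uf(k)$. The spacings of the floating point numbers just above $1,3,6,9,18$ are $2u,4u,8u,16u,32u$. Hence this term is rounded to $f(k)(1+\alpha+\beta)+\psi_k$, where

$$
\psi_k=\tfrac43uf(k)\quad\text{if }|f(k)|\in\{3,6\},\qquad\psi_k=0\quad\text{otherwise}.
$$

The other operations in the sum are exact, so the computed $b_k$ is $\psi_k-\frac34uf(k)$. All remaining operations in this column produce quantities of size $O(u)$, and so incur errors $O(u^2)$. Therefore

$$
E_ke_n=\big(\psi_k-\tfrac34uf(k)\big)e_p+O(u^2).
$$

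From (2.3) and (3.1),

$$
(T-X^p)_{1n}=\sum_{k=1}^{p-1}f(p-1-k)\psi_k+O(u^2)=
\begin{cases}48u+O(u^2),&p=5,\\-24u+O(u^2),&p\ge6.\end{cases} \tag{3.3}
$$

Obtain $T_s$ and $X_s$ by multiplying block $(a,b)$ of $T$ and $X$ by $s^{b-a}$. This is a diagonal similarity by powers of 2, which commutes with every operation of the algorithm, including rounding. Thus the algorithm maps $T_s$ to $X_s$, and $\|T_s-X_s^p\|\ge us^6$ by (3.3).

On the other hand, $X_s^k=s^2f(k)M+O(s)$ for $0\le k\le p-1$, where $M=O(1)$ does not depend on $k$. Hence $\|X_s\|=O(s^2)$. By (3.1) the term in $s^4$ in $K(X_s)$ vanishes, so $\|K(X_s)\|_2=O(s^3)$. This proves the bound for $\rho_{T_s}$.

Finally, suppose that $\|\Delta\|\le\epsilon\|X_s\|$ and $\epsilon s^5\le1$. A term of $(X_s+\Delta)^k$ containing $l\ge1$ factors $\Delta$ is $O(s^2(\epsilon s^4)^l)=O(s)$. Hence $\mu_\epsilon(X_s)=O(s^3)$ too, and (1.3) requires $\epsilon\ge us/C$. The last claim follows on taking the largest $s$ with $us^6\le1$. □

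Theorems 2.4 and 3.1 show that the Schur method is stable precisely when $p\le4$. The example depends on the cancellation (3.1), which helps to explain why the instability was not seen in experiments.

### 3.2. The Schur–Newton method

Write $p=2^{k_0}q$ with $q$ odd. We consider the version of [7, Alg. 3.3] that uses the complex Schur form and computes $A^{1/p}$. If $q=1$ it takes $k_0$ square roots of $T$. If $q\ge3$ and $T$ has unit diagonal, it takes $k_0$ square roots to obtain a matrix $B$, and then computes $B^{1/q}$ by

$$
S_k=\frac{(q+1)I-M_k}{q},\qquad Y_{k+1}=S_k^{-1}Y_k,\qquad M_{k+1}=S_k^qM_k, \tag{3.4}
$$

with $Y_0=I$ and $M_0=B$. We take the linear systems to be solved by substitution. Unlike Theorem 3.1, the negative part of the next result concerns the errors that the standard model permits, not those of a particular arithmetic.

**Theorem 3.2.** *The Schur–Newton method is stable for $p=2$ and $p=4$. For every other $p$ and all small $u$ there is a real $11\times11$ matrix $T$ with the following property. If one particular multiplication has relative error $u$ and all other operations are exact, then the result $\widehat X$ satisfies $\rho_T(\widehat X)\ge u^{4/5}/C$ and is not a $(u^{4/5}/C)$-root of $T$.*

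*Proof.* For $p=2$ the method is Algorithm 1.1. For $p=4$ the two computed square roots satisfy $B^2=T+E$ and $X^2=B+F$, with $\|E\|\le cnu\|B\|^2$ and $\|F\|\le cnu\|X\|^2$. Then $\|B\|\le cw$, with $w$ as in the proof of Theorem 2.4, and $X^4-T=E+BF+FB+F^2$. So (2.5) holds, and stability follows as before.

For the other $p$, modify $N$ in (3.2) by taking the scalars $J=0$ and $g=e=1$, putting $y=z=(1,-1,0)^T$, and setting the $(1,3)$, $(3,5)$, and $(5,7)$ blocks to zero. Then $N^3=0$, and $N^2$ has ones in positions $(1,3)$, $(3,7)$, and $(7,11)$. Let $X=I+sN$ and $T=X^p$, where $s$ is the largest power of 2 with $us^5\le1$. Below, $E$ denotes $us^4e_3e_{11}^T$ times a nonzero constant depending on $p$.

If $q\ge3$ then $B=X^q$, and

$$
S_0=I-sN-\tfrac{q-1}2s^2N^2,\qquad S_0^{-1}=I+sN+\tfrac{q+1}2s^2N^2.
$$

Commit the error in the product $(S_0)_{3,7}(Y_1)_{7,11}$. Then $S_0\widehat Y_1=I+E$. The $M_k$ are unaffected, and $M_2=I$ because $I-M_2$ is a polynomial in $N$ divisible by $N^4$. Hence $\widehat X=X(I+E)$ and $\widehat X^p-T=\sum_{k=1}^pX^kE$.

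If $q=1$ then $p\ge8$. Commit the error in the product of the $(3,7)$ and $(7,11)$ elements of the second square root, $X^{p/4}$. Then $\widehat X^p=(X^{p/2}+E)^2$.

In either case the $(1,11)$ element of the residual has modulus at least $us^6/C$. Also $\widehat X^k=X^k+O(us^6)$ for $k\le p$, so $\|\widehat X\|=O(s)$ and $\|\widehat X^k\|=O(s^2)$. It follows that $\mu_\epsilon(\widehat X)=O(s^4)$ whenever $\epsilon s^3\le1$, which proves both claims. □

## 4. A stable algorithm

Suppose that the leading $m\times m$ block $X_m$ of the triangular root is known. Put $j=m+1$, $\lambda=x_{jj}$, and $t=T(1:m,j)$. The vector $x=X(1:m,j)$ satisfies

$$
\phi(X_m)x=t,\qquad\phi(z)=\frac{z^p-\lambda^p}{z-\lambda}=\prod_{k=1}^{p-1}(z-\sigma_k),
\qquad\sigma_k=\lambda e^{2\pi\mathrm ik/p}. \tag{4.1}
$$

Solving the $p-1$ shifted systems in turn would perturb $X_m$ differently in each factor, which is the effect exploited in Theorem 3.1. We want a single perturbation, common to all the factors. We obtain it by transforming $X_m$ unitarily to a form in which (4.1) involves only $O(p^2)$ elements.

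### 4.1. Reduction to a Hessenberg pencil

The required form is a rational Krylov decomposition with poles $\sigma_k$ [1], [14]. The sweep that produces it is an explicitly shifted form of the pole introduction and swapping used in the rational QZ method [3], [4].

**Algorithm 4.1.** *Given $X_m$, $t$, and $\sigma_1,\dots,\sigma_{p-1}$, with $m>p$, this algorithm computes upper Hessenberg matrices $H=W^*X_mZ$ and $G=W^*Z$, where $W$ and $Z$ are unitary, $W^*t=\beta e_1$, and $h_{k+1,k}=\sigma_kg_{k+1,k}$ for $k=1:p-1$. The matrix $W$ is stored as a sequence of rotations.*

1. Reduce $t$ to $\beta e_1$ by rotations in the planes $(m-1,m),\dots,(1,2)$. Apply them to the rows of $X_m$ and $I$ to obtain $H$ and $G$.
2. for $k=1:p-1$, working on columns $k:m$ only
3. $\quad F=H-\sigma_kG$
4. $\quad$ for $l=m-1:-1:k$
5. $\qquad$ Rotate columns $l,l+1$ of $F$ and $G$ to annihilate $f_{l+1,l}$.
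6. $\qquad$ If $l\le m-2$, rotate rows $l+1,l+2$ of $F$ and $G$ to annihilate $g_{l+2,l}$.
7. $\quad H=F+\sigma_kG$

To verify the algorithm, note that line 1 produces Hessenberg matrices. At line 5 the element $f_{l+2,l+1}$, if present, is zero from the preceding step. The only fill-in is therefore $g_{l+2,l}$. Line 6 removes it and preserves $f_{l+1,l}=0$. After the $k$th sweep both matrices are Hessenberg and $f_{k+1,k}=0$. Later sweeps do not alter column $k$, and no row rotation after line 1 involves row 1.

**Lemma 4.2.** *Let $\gamma=pn^{3/2}u$ be sufficiently small and put $\nu=\|X_m\|+|\lambda|$. Let $H$, $G$, $\beta$ be computed by Algorithm 4.1, and let $\widetilde H$ be $H$ with $h_{k+1,k}$ replaced by the exact product $\sigma_kg_{k+1,k}$, $k=1:p-1$. Then the singular values of $G$ lie in $[1/2,2]$, and there is a matrix $\widetilde X_m$ such that*

$$
\widetilde X_mWG=W\widetilde H,\qquad\|\widetilde X_m-X_m\|\le c\gamma\nu,\qquad\|\beta We_1-t\|\le c\gamma\|t\|, \tag{4.2}
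$$

*where $W$ is the unitary matrix defined by the exact row rotations.*

*Proof.* At most $2pm$ rotations are applied, to matrices of norms $O(\sqrt m\,\nu)$ and $O(\sqrt m)$. Each computed rotation equals an exact one followed by a normwise relative perturbation of order $u$ [9, Sec. 19.6]. Lines 3 and 7 introduce errors $O(u\sqrt m\,\nu)$ per sweep, and each replacement of a subdiagonal element introduces an error $O(u\nu)$. Hence, for unitary $W$ and $Z$,

$$
\widetilde H=W^*X_mZ+E_H,\qquad G=W^*Z+E_G,\qquad\|E_H\|\le c\gamma\nu,\qquad\|E_G\|\le c\gamma,
$$

and the bound for $t$ holds. This gives the claim about the singular values. The matrix $\widetilde X_m=W\widetilde HG^{-1}W^*$ satisfies

$$
W^*(\widetilde X_m-X_m)W=(E_H-W^*X_mWE_G)G^{-1},
$$

from which (4.2) follows. □

### 4.2. Schur–Krylov algorithm

The $(k+1,k)$ element of $\widetilde H-\sigma_kG$ is zero. So if $y_{k-1}$ vanishes below its $k$th element, the equations

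$$
(\widetilde H-\sigma_kG)a_k=y_{k-1},\qquad y_k=Ga_k \tag{4.3}
$$

can be satisfied by solving the leading $k\times k$ Hessenberg system and setting the other elements of $a_k$ to zero. Then $y_k$ vanishes below its $(k+1)$st element. By (4.2),

$$
(\widetilde X_m-\sigma_kI)Wy_k=Wy_{k-1},
$$

with the same matrix $\widetilde X_m$ for every $k$. Only these small systems need extra precision.

**Algorithm 4.3** (Schur–Krylov method). *This algorithm computes $X=A^{1/p}$. Lines 5 and 9 use unit roundoff $u_1\le2^{-p}u^3$, with the $\sigma_k$ evaluated to that precision, and replace any zero pivot by $u_1|\lambda|$. All other lines use the working precision.*

1. Compute a Schur decomposition $A=QTQ^*$.
2. for $j=1:n$
3. $\quad\lambda=x_{jj}=t_{jj}^{1/p}$, $m=j-1$, $t=T(1:m,j)$
4. $\quad$ if $m\le p$
5. $\qquad$ With $y_0=t$, solve $(X_m-\sigma_kI)y_k=y_{k-1}$, $k=1:p-1$.
6. $\qquad X(1:m,j)=y_{p-1}$
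7. $\quad$ else
8. $\qquad$ Apply Algorithm 4.1.
9. $\qquad$ With $y_0=\beta e_1$, compute (4.3) for $k=1:p-1$, using Givens QR factorization.
10. $\qquad X(1:m,j)=Wy_{p-1}$
11. $X\leftarrow QXQ^*$

Each sweep in Algorithm 4.1 costs $O(m^2)$ flops, and line 10 costs $O(pm)$ flops. The total is $O(pn^3)$ flops in the working precision, as for Algorithm 1.1 but with a larger constant. Lines 5 and 9 cost $O(p^3)$ flops per column, and so $O(p^3n)$ in all.

By Theorem 2.5, one could instead stabilize Algorithm 1.1 by running its whole recurrence in tripled precision. That requires of order $pn^3$ extra precision operations, so the advantage of Algorithm 4.3 arises when $n\gg p$.

### 4.3. Rounding error analysis

The following theorem makes no assumption on the conditioning or the departure from normality of $T$.

**Theorem 4.4.** *Let $p\ge2$ and let $T\in\mathbb C^{n\times n}$ be upper triangular with no diagonal element on $\mathbb R^-$. Lines 2–10 of Algorithm 4.3 compute an $\epsilon$-root of $T$ with $\epsilon=cpn^2u$, provided that $\epsilon\le1$. Hence, under (2.1), Algorithm 4.3 is stable for every $p$.*

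*Proof.* Let $X$ be the computed triangular matrix, and put $\gamma=pn^{3/2}u$ and $\mu=\mu_\epsilon(X)$. Fix a column $j=m+1$. If $m\le p$ we take $W=G=I$ and $\widetilde H=\widetilde X_m=X_m$. Otherwise we use the matrices of Lemma 4.2.

The standard bounds for Givens QR factorization, substitution, and matrix–vector products [9] show that the computed vectors satisfy

$$
\|(\widetilde H-\sigma_kG)a_k-y_{k-1}\|\le cp^2u_1\nu\|a_k\|,\qquad\|y_k-Ga_k\|\le cp^2u_1\|a_k\|.
$$

These bounds also cover the errors in the $\sigma_k$ and any replacement of a pivot. Since $\|a_k\|\le4\|y_k\|$ and $\nu\le2\|X\|$, there are matrices $F_k$ of rank at most one such that

$$
(\widetilde X_m-\sigma_kI+F_k)Wy_k=Wy_{k-1},\qquad\|F_k\|_2\le\zeta:=cp^2u_1\|X\|. \tag{4.4}
$$

Put $\widetilde x=Wy_{p-1}$. The stored vector $X(1:m,j)$ differs from $\widetilde x$ by at most $c\gamma\|\widetilde x\|$. Let $Y$ be obtained from $X$ by replacing its leading $j\times j$ block with

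$$
\begin{bmatrix}\widetilde X_m&\widetilde x\\0&\lambda\end{bmatrix}.
$$

Then $\|Y-X\|\le c\gamma\|X\|$. If the constant in $\epsilon$ is large enough, the mean value inequality gives

$$
\|(Y^p-X^p)e_j\|\le c\gamma\|X\|\mu. \tag{4.5}
$$

The column $Y^pe_j$ consists of $\phi(\widetilde X_m)\widetilde x$, then $\lambda^p$, then zeros. We compare its first part with $Wy_0$, which by (4.4) equals

$$
(\widetilde X_m-\sigma_1I+F_1)\cdots(\widetilde X_m-\sigma_{p-1}I+F_{p-1})\,\widetilde x. \tag{4.6}
$$

Apply Lemma 2.3 to $Y$ with $\delta=\gamma\|X\|$. Then $R\le2\|X\|$ and $pR^{p-1}\le\mu$. Also $|\sigma_k|\le R$, because $\lambda$ is an eigenvalue of $Y$. Since $\widetilde X_m$ is the leading block of the block triangular matrix $Y$, a product of $l$ factors $\widetilde X_m-\sigma_kI$ has 2-norm at most $(R/\delta)(2R)^l$.

Now expand (4.6). A term with $l$ factors $F_k$ contains at most $l+1$ such products. Using $p\zeta\le\delta$ we obtain

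$$
\begin{aligned}
\|Wy_0-\phi(\widetilde X_m)\widetilde x\|
&\le\sum_{l=1}^{p-1}\binom{p-1}{l}\zeta^l\Big(\frac R\delta\Big)^{l+1}(2R)^{p-1-l}\|\widetilde x\|\\
&=\frac R\delta(2R)^{p-1}\Big[\Big(1+\frac\zeta{2\delta}\Big)^{p-1}-1\Big]\|\widetilde x\|\\
&\le2^{p-1}\frac{R\zeta}{\delta^2}\,\mu\|\widetilde x\|
\le c\,\frac{2^pu_1}{u^2}\|X\|\mu\le cu\|X\|\mu.
\end{aligned}
$$

We also have $\|Wy_0-t\|\le c\gamma\|t\|$ and $|\lambda^p-t_{jj}|\le c\gamma|t_{jj}|$. Combining these bounds with (4.5) gives

$$
\|(T-X^p)e_j\|\le c\gamma\big(\|Te_j\|+\|X\|\mu\big).
$$

Hence $\|T-X^p\|\le c\gamma(\|T\|+\sqrt n\,\|X\|\mu)$. By (2.2), $\|T\|\le\|T-X^p\|+\|X\|\mu$. For small $\gamma$ the residual on the right can be absorbed into the left-hand side, leaving

$$
\|T-X^p\|\le cpn^2u\,\|X\|\mu.
$$

The statement for full matrices follows from Lemma 2.2. □

## 5. Forward errors

The relative condition number of $X=A^{1/p}$ is

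$$
\operatorname{cond}(A)=\frac{\|K(X)^{-1}\|_2\,\|A\|}{\|X\|}.
$$

A method is forward stable if its relative error is at most $(1+\operatorname{cond}(A))u$ times a function of $n$ and $p$. For $p=2$ the Schur method satisfies $\|A-\widehat X^2\|\le cn^3u\|\widehat X\|^2$ [2], [10, Sec. 6.2]. To first order in $u$ this gives

$$
\frac{\|\widehat X-X\|}{\|X\|}\le cn^3\,\frac{\|X\|^2}{\|A\|}\operatorname{cond}(A)\,u. \tag{5.1}
$$

We show that the factor $\|X\|^2/\|A\|$ reflects a real loss of accuracy. The arithmetic is that of Section 3.1, and $C$ and the constants in $O(\cdot)$ now depend only on $p$ and $m$.

**Theorem 5.1.** *Suppose that either $p\ge2$ and $m=1$, or $p=2$ and $m\ge1$. Let $u$ be sufficiently small and let $\tau\ge1$ be a power of 2 with $u\tau^{3m}\le1$. There is a real unit upper triangular floating point matrix $T_\tau$ of order $n=4m+5$ for which the output of Algorithm 1.1 satisfies*

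$$
\frac{\|\widehat X-T_\tau^{1/p}\|}{\|T_\tau^{1/p}\|}\ge\frac{u\tau^{3m}}C,
\qquad\text{while}\qquad\operatorname{cond}(T_\tau)\le C\tau^{m+1}.
$$

*Proof.* Divide the indices into consecutive layers $0,\dots,4m$. Layers $m$ and $3m$ have two indices, layer $2m$ has three, and the others have one. Define vectors $y_l,z_l$ supported on layer $l$ as follows. On a layer of size one both equal 1. On layers $m$ and $3m$ they are $(1,1)^T$ and $(1,-1)^T$. On layer $2m$ they are $(1,0,1)^T$ and $(1,0,-1)^T$. Put

$$
N=\sum_{l=0}^{4m-1}z_ly_{l+1}^T.
$$

Since $y_l^Tz_l=0$ for $l=m,2m,3m$, the $(a,b)$ element of a power of $N$ vanishes whenever one of these layers lies strictly between the layers of $a$ and $b$.

Let $i$ and $j$ be the first indices of layers $m$ and $3m$, and let $h$ be the middle index of layer $2m$. Let $\xi$ be the largest power of 2 with $p^3\xi^2\le u/4$, and set

$$
M=N+\xi(e_ie_h^T+e_he_j^T),\qquad T=I+p^2M.
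$$

Denote by $\Omega$ the set of positions $(a,b)$ such that $a\le i$ and either $b=j$ or $b$ lies beyond layer $3m$. The elements of a power of $M$ are of three types: integer multiples of $\xi^2$ on $\Omega$, integer multiples of $\xi$ off the diagonal in row and column $h$, and integers elsewhere. The same holds for

$$
T^{k/p}=\sum_l\binom{k/p}{l}p^{2l}M^l.
$$

Indeed, the coefficients are integers, because only primes dividing $p$ can occur in the denominator of $\binom{k/p}{l}$, and each occurs in $l!$ at most $l$ times.

For a position outside $\Omega$, all the nonzero terms in (1.1) are of one type. These elements are therefore computed exactly. For a position $(a,b)\in\Omega$, a product $x_{al}v_{lb}^{(k)}$ of two nonzero elements of integer type occurs only when $(a,b)=(i,j)$ and $l$ lies in layer $2m$. At that position the nonzero terms of $b_k$ are, in order,

$$
P_k,\qquad kp^2\xi^2,\qquad-P_k,\qquad\text{where}\quad P_k=\binom{1/p}{m}\binom{k/p}{m}p^{4m}.
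$$

As $P_k$ is a nonzero integer, the middle term is lost in rounding and the computed sum is zero. All other quantities formed on $\Omega$ are $O(u)$. Hence $E_k=-kp^2\xi^2e_ie_j^T+O(u^2)$.

Let $X_0=(I+p^2N)^{1/p}$. By (2.3), the error $Z=\widehat X-T^{1/p}=O(u)$ satisfies the nonsingular linear equation

$$
\sum_{k=0}^{p-1}X_0^kZX_0^{p-1-k}=p^2\xi^2\sum_{k=1}^{p-1}kX_0^{p-1-k}e_ie_j^T+O(u^{3/2}). \tag{5.2}
$$

For nilpotent $S$, the derivative of the $p$th root at $I+S$ is

$$
E\mapsto\sum_{a,b\ge0}\binom{1/p}{a+b+1}S^aES^b. \tag{5.3}
$$

If $p=2$, applying (5.3) with $S=4N$ to (5.2) gives

$$
Z_{1n}=4^{2m+1}\binom{1/2}{2m+1}\xi^2+O(u^{3/2}).
$$

If $m=1$, then $N^2=0$ and $X_0=I+pN$. We substitute

$$
Z=p^2\xi^2\sum_{a,b=0}^1\zeta_{ab}(pN)^ae_ie_j^T(pN)^b+O(u^{3/2})
$$

in (5.2). With $d_1=(p-1)/2$ and $d_2=(p-1)(p-2)/6$, comparing coefficients gives

$$
\zeta_{00}=d_1,\qquad\zeta_{10}=d_2-d_1^2,\qquad\zeta_{01}=-d_1^2,\qquad
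\zeta_{11}=2d_1(d_1^2-d_2)=\frac{(p-1)^2(p+1)}{12}.
$$

Thus $Z_{1n}=p^4\zeta_{11}\xi^2+O(u^{3/2})$. In both cases $|Z_{1n}|\ge u/C$.

Now obtain $T_\tau$ by multiplying the block from layer $a$ to layer $b$ by $\tau^{b-a}$. As in Section 3.1, the computation commutes with this scaling, so the error becomes at least $u\tau^{4m}/C$. In any power of $T_\tau-I$, the three types of element have sizes $O(\xi^2\tau^{4m})$, $O(\xi\tau^{2m})$, and $O(\tau^m)$. All of these are $O(\tau^m)$, since $u\tau^{3m}\le1$.

It follows that $\|T_\tau^{1/p}\|=O(\tau^m)$, and its $(1,i)$ element shows that $\|T_\tau^{1/p}\|\ge\tau^m/C$. Finally, $\|T_\tau\|=O(\tau)$, and by (5.3) the derivative at $T_\tau$ has norm $O(\tau^{2m})$. Both claims follow. □

Taking $m=1$ and $\tau\approx u^{-1/3}$ gives, for each $p$, a relative error bounded away from zero although $\operatorname{cond}(T_\tau)u=O(u^{1/3})$. The Schur method is therefore not forward stable for any $p$.

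The effect can be checked by hand in IEEE double precision. Let $\xi=2^{-27}$, $\tau=2^{18}$, and

$$
T=I+\tau\begin{bmatrix}
0&1&1&0&0&0&0&0&0\\
&0&0&1&\xi&1&0&0&0\\
&&0&-1&0&-1&0&0&0\\
&&&0&0&0&1&1&0\\
&&&&0&0&\xi&0&0\\
&&&&&0&-1&-1&0\\
&&&&&&0&0&1\\
&&&&&&&0&-1\\
&&&&&&&&0
\end{bmatrix}.
$$

For $p=2$, Algorithm 1.1 commits just one rounding error, in the sum for $x_{27}$. It returns $\widehat x_{19}=-3\tau/128$, whereas $x_{19}=-5\tau/128$. The normwise relative error is about $9\times10^{-3}$, yet (5.3) shows that $\operatorname{cond}(T)u<6\times10^{-6}$.

For real square roots, Theorem 5.1 with large $m$ describes the worst possible behavior. The proof below relates the condition number to the solution of a Lyapunov equation, in the spirit of Hewer and Kenney [8].

**Theorem 5.2.** *Let $p=2$, let $A$ be real with no eigenvalues on $\mathbb R^-$, and let $X=A^{1/2}$. Then*

$$
\|X\|^2/\|A\|\le16n^4\operatorname{cond}(A)^2.
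$$

*Hence, to first order in $u$, the relative error of the Schur method is at most $cn^7\operatorname{cond}(A)^3u$. No such bound with an exponent less than 3 holds for all $n$, whatever its dependence on $n$.*

*Proof.* Both sides of the inequality are invariant under positive scaling of $A$, so we take $\|A\|_2=1$. The derivative of the square root is $L(E)=\int_0^\infty e^{-sX}Ee^{-sX}\,ds$. The positive definite matrix $P=\int_0^\infty e^{-sX^T}e^{-sX}\,ds$ satisfies $X^TP+PX=I$. Since $X$ is real,

$$
\operatorname{trace}(P)=\sum_{a,b}\int_0^\infty(e^{-sX})_{ab}^2\,ds=\sum_{a,b}L(e_be_a^T)_{ab}\le n^2\|K(X)^{-1}\|_2.
$$

The eigenvalues $\lambda_a$ of $X$ lie in the closed unit disc. Therefore

$$
\operatorname{trace}(P)\ge\sum_a\frac1{2\operatorname{Re}\lambda_a}\ge\frac n2\ge\frac12\operatorname{trace}(X).
$$

The Lyapunov equation yields

$$
X^TPX=X^T-A^TP,\qquad X^TX=A^TPX+X^TPA.
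$$

The first identity gives $\operatorname{trace}(X^TPX)\le3\operatorname{trace}(P)$. The second, with the Cauchy–Schwarz inequality, gives

$$
\|X\|^2\le2\big(\operatorname{trace}(A^TPA)\operatorname{trace}(X^TPX)\big)^{1/2}
\le4\operatorname{trace}(P)\le4n^2\|K(X)^{-1}\|_2.
$$

As $\|A\|\ge1$, we obtain $\|X\|\le4n^2\operatorname{cond}(A)$, which proves the inequality. The error bound follows from (5.1).

Given an exponent $\chi<3$, choose $m$ with $3m>\chi(m+1)$. In Theorem 5.1 the ratio of the relative error to $\operatorname{cond}(T_\tau)^\chi u$ is then bounded below by a quantity that is independent of $u$ and tends to infinity with $\tau$. □

## 6. Conclusions

The small relative residuals observed in [7] are guaranteed, in the sense of (1.3), for the Schur method exactly when $p\le4$. In the standard model they are guaranteed for the Schur–Newton method exactly when $p=2$ or $p=4$. The standard proposed in [7] can nevertheless be met for all $p$. The Schur–Krylov algorithm meets it by arranging that the working precision errors in each column amount to a single perturbation of the root.

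A small relative residual does not imply forward stability. Even for a real square root, the number of digits lost by the Schur method can approach three times the number that the condition number predicts.

We have not shown that Algorithm 4.3 is forward stable, and we have not tested an implementation of it. We also leave open whether its extra precision can be removed, and where between $u^{5/6}$ and $u^{1/3}$ the worst case for the Schur method in (1.3) lies when $p\ge5$.
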